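# The Euler Characteristic Determines the Complexity of First-Order Equilibria in Games on Compact Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multi-agent problems confine each player to a compact manifold, such as a sphere, a rotation group or a Grassmannian. Curvature-independent convergence rates are known for geodesically strongly monotone games, but closed manifolds carry no such games. We classify the general problem. Fix a compact connected manifold $\mathcal M$ of positive dimension, with or without boundary and with an efficiently computable projection, and let $\chi$ be its Euler characteristic. Consider approximate *first-order* Nash equilibria of $N$-player games on $\mathcal M$ with polynomial losses. If $\chi=0$, deciding whether one exists is NP-hard. If $\chi\neq0$, finding one is polynomial-time equivalent to End-of-Line with $|\chi|^n$ given sources, so it is PPAD-complete when $\chi=\pm1$. Hardness holds at constant accuracy in bounded-degree polymatrix games. In the gradient-oracle model, and for nonzero Euler characteristics, games on $\mathcal M$ reduce to games on $\mathcal M'$ if and only if every prime dividing $\chi(\mathcal M)$ divides $\chi(\mathcal M')$. In particular, first-order equilibria on the two-sphere always exist, yet no deterministic black-box reduction places their computation in PPAD, or even in PPA.

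## 1 Introduction

Orientations of robots, unit-norm features and principal subspaces are points of compact manifolds. When several agents choose such objects, they play a game on a product of manifolds. Cai, Jordan, Lin, Oikonomou and Vlatakis-Gkaragkounis [4] formalized these games. Under geodesic strong monotonicity, they proved that Riemannian gradient descent drives the players' gradients to zero at a rate that does not involve curvature.

That guarantee does not extend to all of $SO(3)$ or a Grassmannian, although these spaces motivate the model. Monotonicity makes each loss convex along its owner's geodesics, and a convex function on a closed manifold is constant. Two basic questions therefore remain.

1. **Existence.** Without convexity, the standard solution concept is first-order equilibrium [7]. The Poincaré–Hopf theorem supplies one when the Euler characteristic is nonzero, and says nothing about rotation groups or tori. Can existence at least be tested there?

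2. **The cost of the geometry.** Over cubes and simplices, first-order equilibria are Brouwer fixed points, and computing them is PPAD-complete [5, 6, 19]. Can games on a manifold be converted into such problems, by charts, penalties, multipliers or any other device? Jordan, Lin and Vlatakis-Gkaragkounis [17] asked, for convex–concave problems, whether a gap between the Riemannian and Euclidean settings is unavoidable. We ask the same for general games.

### 1.1 Our Contributions

We answer both questions for every fixed compact connected manifold of positive dimension with an efficiently computable projection. The metric plays no role, and the topology enters through one integer. Write $\mathrm{PPAD}[1/k]$ for the class defined by End-of-Line with $k^n$ given sources (Definition 3).

> **Main Contribution:** For $N$-player games on $\mathcal M$ with polynomial losses, the existence of an approximate first-order equilibrium is NP-hard to decide if $\chi(\mathcal M)=0$. Otherwise, finding one is $\mathrm{PPAD}[1/|\chi(\mathcal M)|]$-complete (Theorem 1). Under deterministic black-box reductions, these classes are ordered exactly as the sets of primes dividing $\chi(\mathcal M)$ are ordered by inclusion (Theorem 2).

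Thus manifold constraints produce infinitely many black-box complexity classes, of which the Euclidean one is the smallest. The main step is a computational converse of the Poincaré–Hopf theorem. It turns the $|\chi|^n$ zeros that topology forces on $\mathcal M^n$ into the sources of an arbitrary End-of-Line graph.

**Organization.** Section 2 collects background. Section 3 defines the games and the complexity classes and gives examples. Section 4 contains the classification and its central construction, and Section 5 lists open questions. Appendix A states the limitations. The remaining proofs are in Appendices B and C.

### 1.2 Related work on games on Riemannian manifolds

Algorithms with global guarantees for Riemannian games typically assume monotone or convex–concave structure [4, 16, 17, 20]. On the complexity side, the closest work is by Goldberg and Hollender [11]. They proved that finding a zero of a vector field on one even-dimensional sphere is PPAD-complete, and also treated surfaces of higher genus. They proposed that the Euler characteristic governs the number of End-of-Line sources, and showed that polynomially many sources can be reduced to one. Recent work studies how the geometry of the domain affects variational inequalities [1], and shows that finding a Nash equilibrium of positive index is PPADS-complete [18]. We know of no earlier classification over all manifolds.

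Our proofs borrow four tools: simplicial path following [9], the embedding of paths into vector fields [15, 21], the purification technique of Pure-Circuit [8], and the Nullstellensatz lower bound of Beame and Riis [3] for the onto pigeonhole principle. The use of such lower bounds to separate search problems comes from [2]; see also [13].

## 2 Preliminaries & Notation

### 2.1 Manifolds and Vector Fields

Throughout, $\mathcal M\subset\mathbb R^D$ is a fixed compact connected smooth manifold of dimension $m\ge1$, possibly with boundary. Constants, including those in $O(\cdot)$, depend only on $\mathcal M$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. The nearest-point projection $\Pi$ onto $\mathcal M$ is well defined and Lipschitz on a neighborhood of $\mathcal M$ [10]. We apply it to tuples factor by factor.

**Lemma 1** (Poincaré, Hopf). *Let $k=|\chi(\mathcal M)|$. There are a smooth vector field $V$ pointing strictly outward along $\partial\mathcal M$, an interior chart $u:\Omega\to\mathbb R^m$ onto $\mathbb R^m$, and a matrix $R=\mathrm{diag}(\pm1,1,\dots,1)$ with the following properties. The zeros of $V$ are the $k$ points $u=ae_1$, $a=0,\dots,k-1$, and near each of them $V=R(u-ae_1)$ in the chart.*

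*Proof.* For $m=1$, the manifold is a circle or an interval and the claim is clear. For $m\ge2$, take an outward field with finitely many zeros. Move them by a diffeomorphism into a coordinate ball that contains the points $ae_1$. By the Poincaré–Hopf theorem, the field has degree $\chi(\mathcal M)$ on the boundary of this ball.

Prescribe $R(u-ae_1)$ on small balls around the $k$ points, with $k\det R=\chi(\mathcal M)$. The rest of the large ball is connected and has total boundary degree zero. By Hopf's extension theorem [14, Ch. 3], the field extends over it without zeros. ∎

### 2.2 Search Problems and Reductions

A reduction maps instances forward and solutions backward. A problem is *complete* for a class if it is polynomial-time equivalent to the problem defining the class.

For inputs given by oracles we use deterministic *black-box reductions* [2, 13]. The parameters of the new instance depend only on those of the old one, and its size is polynomially bounded. Each query to the new instance is answered, and each of its solutions is decoded, with polynomially many queries to the old instance. Other computation is free.

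The class PPA is defined by Leaf: in a succinct undirected graph of maximum degree two, find a vertex $w$ with $\deg w\not\equiv\mathbf 1[w=0]\pmod 2$. The class PPADS is defined by the task of finding a sink, given a source, in a succinct directed graph with in- and out-degrees at most one.

## 3 Games on Compact Riemannian Manifolds

**Definition 1** (Games on $\mathcal M$, after [4]). A game on $\mathcal M$ consists of smooth losses $l_1,\dots,l_N:\mathcal M^N\to\mathbb R$, where player $i$ chooses $y_i\in\mathcal M$. We write $F_i(y)=\operatorname{grad}_{y_i}l_i(y)$. The game is *polymatrix* on a graph if each $l_i$ is a sum of terms depending only on $y_i$ and on at most one neighbor's strategy.

### 3.1 Measuring proximity to equilibrium

Let $C_x$ be the cone of feasible directions at $x\in\mathcal M$. It is the tangent space at interior points and the inward half-space at boundary points. For $w\in\mathbb R^D$, put
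$$\operatorname{res}(x,w)=\max\{-\langle w,v\rangle: v\in C_x,\ |v|\le1\}.$$
The residual is 1-Lipschitz in $w$ and depends only on the tangential part of $w$. It equals the norm of that part if $x$ is interior or if that part points outward. Since $z-\Pi z$ has nonpositive inner product with every vector of $C_{\Pi z}$,
$$\operatorname{res}(\Pi z,w)\le|w+\mu(z-\Pi z)|\qquad\text{for all }\mu\ge0. \tag{1}$$

**Definition 2.** A profile $y$ is an *$\epsilon$-equilibrium* if $\operatorname{res}(y_i,F_i(y))\le\epsilon$ for all $i$. In the problem $\mathrm{Nash}(\mathcal M)$, the input is a rational $\epsilon\in(0,1]$ and $N$ losses, given as rational polynomials in the ambient coordinates with unary exponents. The output is a rational $z$ such that $\Pi z$ is an $\epsilon$-equilibrium.

Without boundary, this is the gradient-norm criterion of [4], applied to each player. Every pure Nash equilibrium is a 0-equilibrium. Replacing the induced metric by any other Riemannian metric changes the players' residuals by a bounded factor, so it affects only the constants below.

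In the *oracle version*, the losses are arbitrary smooth functions and an oracle returns $F(y)$. We are given $L\ge1$ with $|F_i(y)|\le L$ and $|F_i(y)-F_i(y')|\le L\|y-y'\|$. The size of the instance is $N+\log(L/\epsilon)$.

### 3.2 End-of-Line with exponentially many sources

**Definition 3.** Fix an integer $k\ge0$. An instance of $\mathrm{EoL}_k$ consists of integers $1\le n\le b$ with $k^n\le2^b$, and circuits $S,P:\{0,1\}^b\to\{0,1\}^b$. There is an edge $v\to v'$ when $v\ne v'$, $S(v)=v'$ and $P(v')=v$. The first $k^n$ vertices are called *sources*. A solution is a vertex $v$ with
$$\operatorname{outdeg}v-\operatorname{indeg}v\ne\mathbf 1[v\text{ is a source}].$$
For $k\ge1$, $\mathrm{PPAD}[1/k]$ is the class of total NP search problems that reduce to $\mathrm{EoL}_k$ in polynomial time.

Summing over $v$ shows that a solution exists when $k\ge1$, and $\mathrm{PPAD}[1/1]=\mathrm{PPAD}$. When reducing from $\mathrm{EoL}_k$, we assume that no edge enters a source. Such edges can be deleted, because the head of any deleted edge is a solution.

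**Lemma 2.** *Let $k,k'\ge1$. The following hold, by reductions that are also black-box.*

1. *If every prime dividing $k$ divides $k'$, then $\mathrm{PPAD}[1/k]\subseteq\mathrm{PPAD}[1/k']$.*
2. *$\mathrm{PPAD}[1/k]\cap\mathrm{PPAD}[1/k']=\mathrm{PPAD}[1/\gcd(k,k')]$.*
3. *$\mathrm{PPAD}[1/k]\subseteq\mathrm{PPADS}$, and $\mathrm{PPAD}[1/k]\subseteq\mathrm{PPA}$ for odd $k$.*

### 3.3 Examples

Theorem 1 gives the following for common strategy spaces.

| Strategy space of each player | $\chi$ | First-order equilibria |
|---|---|---|
| Odd spheres, tori, $SO(d)$ for $d\ge2$, Stiefel manifolds of $r$-frames in $\mathbb R^d$ for $2\le r<d$ | $0$ | existence is NP-hard |
| Balls, $\mathbb{RP}^2$ | $1$ | PPAD-complete |
| Spheres of even dimension $\ge2$ | $2$ | $\mathrm{PPAD}[1/2]$-complete |
| Grassmannian of planes in $\mathbb R^{2k}$, $k\ge2$ | $k$ | $\mathrm{PPAD}[1/k]$-complete |

Flat spaces already show the whole range. Agents moving in a disc with $h$ disjoint round obstacles have $\chi=1-h$. Their problem is PPAD-complete for $h=0$, NP-hard for $h=1$, PPAD-complete again for $h=2$, and equivalent to the problem on the sphere for $h=3$.

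## 4 Classification by the Euler Characteristic

In this section $k=|\chi(\mathcal M)|$. We show that games on $\mathcal M$ and $\mathrm{EoL}_k$ simulate each other, and then separate the problems $\mathrm{EoL}_k$. Proofs omitted here are in Appendix C.

**Assumption 1.** The manifold $\mathcal M$ is as in Section 2.1, and $\Pi$ can be evaluated at rational points near $\mathcal M$ in time polynomial in the input length and the number of output bits.

By quantifier elimination in fixed dimension, this holds whenever $\mathcal M$ is semialgebraic over $\mathbb Q$. It therefore covers the examples above.

**Lemma 3.** *If $k\ge1$, then $\mathrm{Nash}(\mathcal M)$ reduces to $\mathrm{EoL}_k$ in polynomial time. Its oracle version has a black-box reduction to $\mathrm{EoL}_k$.*

The next lemma is the core of the converse. Let $I=[-9,9]$, and let $[\cdot]$ denote clipping to $I$. Consider a vector field $G$ on a product of copies of $\mathcal M$ and $I$. A point $\xi$ is *$c$-stationary* if $\operatorname{res}(x_i,G_i(\xi))\le c$ for each manifold component $x_i$, and $|\xi_j-[\xi_j-G_j(\xi)]|\le c$ for each interval coordinate $\xi_j$.

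**Lemma 4.** *There are constants $C,c>0$ such that each instance of $\mathrm{EoL}_k$ determines a vector field $G$ on $X=\mathcal M^n\times I^{2b+2}$ with the following properties.*

- *(a) $G$ is bounded by $C$ and is $C$-Lipschitz in the maximum norm.*
- *(b) Fix a rational $\eta>0$. Given a point of the ambient $\eta$-grid within $2\eta$ of $\xi\in X$, one can compute $G(\xi)$ within $C\eta$ in polynomial time.*
- *(c) Rounding $b$ of the coordinates of any $c$-stationary point gives a solution.*
- *(d) If the instance has a solution, then $G$ has a zero.*

*Proof.* Write $\xi=(x,\alpha,\beta,r,t)$ with $\alpha,\beta\in I^b$. For $x\in\Omega^n$, the *content* of $\xi$ is $(u(x_1),\dots,u(x_n),\alpha,\beta)$. The plane $(r,t)$ serves as a clock. It contains a ring and a lane that runs from the face $t=9$ into the ring, with coordinates $(s,\nu)$:
$$\text{ring: }(r,t)=(1+\nu)(\cos s,-\sin s),\ s\in[0,2\pi];\qquad\text{lane: }(r,t)=(1+\nu,-s),\ s\in[-9,0].$$

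*Strands.* A strand prescribes a content $\gamma(s)$ along the ring or the lane. It is linear between the values listed below, and constant before the first and after the last.

- Each edge $v\to v'$ has a ring strand with $\gamma(2)=(0,v,v)$, $\gamma(3)=(0,v,v')$ and $\gamma(4)=(0,v',v')$.
- Each source $v$, with base-$k$ digits $a_1,\dots,a_n$, has a lane strand with $\gamma(-4)=(p_v,0,0)$, $\gamma(-3)=(p_v,v,v)$ and $\gamma(-2)=(0,v,v)$. Here $p_v=(a_1e_1,\dots,a_ne_1)$.

The points $p_v$ are exactly the $k^n$ zeros of the product field $(V,\dots,V)$. Fix $\delta\le1/20$ so small that $V=R(u-ae_1)$ whenever $\|u-ae_1\|\le3\delta$ and $0\le a<k$. Relative to a strand, put
$$W(\xi)=(\text{content}(\xi)-\gamma(s),\ \nu).$$
The *tube* of the strand is the set where $\|W\|\le3\delta$.

*Tubes meet only end to end.* Contents at distance at least $1>6\delta$ give disjoint cross-sections. Two ring strands are separated by $\alpha$ for $s\le3$ and by $\beta$ for $s\ge3$. Two lane strands are separated by the chart coordinates for $s\le-3$ and by $\alpha$ for $s\ge-3$.

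Where the ring and the lane overlap with $t>0$, we have $t^2\le12\delta<1$, and the ring parameter exceeds $4$. There a lane strand carries a source and a ring strand carries the head of an edge, and these vertices differ.

It remains to consider the cut $t=0$, $r>0$. Every strand ends there with content $(0,v,v)$ for some vertex $v$. At most one strand arrives at $v$, counting a lane strand as arriving, and at most one leaves. If both exist, their tubes lie on opposite sides of the cut and share a cross-section on which the two definitions of $W$ agree. If exactly one exists, we call its end *loose*. Loose ends correspond exactly to solutions.

*The field.* In a tube, let $e(s)$ be the distance in $s$ to the nearest loose end of its strand, or $\infty$ if there is none. Put
$$\lambda=\min\{2,\ 3-\|W\|/\delta,\ e(s)\},$$
and put $\lambda=0$ outside the tubes. Let $\bar\lambda=\min\{\lambda,1\}$. Obtain $\widehat W$ from $W$ by applying $(du_{x_i})^{-1}R$ to its $i$th chart block, for each $i$. Define the background field
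$$G^0(\xi)=(V(x_1),\dots,V(x_n),\alpha,\beta,r-1).$$
The $t$-component of $G$ and its remaining components are
$$G^t=\lambda-\tfrac32,\qquad G^\perp=\bar\lambda\,\widehat W+(1-\bar\lambda)\,G^0 .$$
In the lane tubes, $\widehat W=G^0$ when $t\ge4$. Hence $G^\perp=G^0$ on the whole region $t\ge4$.

*Proof of (a).* The definitions agree on shared cross-sections, and $\lambda$ vanishes on the boundary, relative to $X$, of the union of the tubes. So $G$ is continuous. It is bounded and locally $O(1)$-Lipschitz on each tube and on the closure of their complement. Any two points of $X$ are joined by a path whose length in the maximum norm is $O(1)$ times their distance. This gives (a).

*Proof of (b).* Move the given point by $O(\eta)$ to a point of $X$ all of whose factors lie in fixed finite sets. By (a), it suffices to evaluate $G$ there. The clock leaves at most three candidates for $s$. For each, round the block that separates strands at $s$, and call $S$ and $P$ a constant number of times. This identifies the only strand that can contain the point, together with its loose ends. Every real number then needed comes from a fixed finite table.

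*Proof of (c).* At a $c$-stationary point, each interval coordinate satisfies
$$|G_j|\le c,\qquad\text{or}\qquad|\xi_j|\ge9-c\ \text{ and }\ \xi_jG_j<0. \tag{2}$$
Suppose the second alternative holds for $t$. Near $t=-9$ there are no tubes and $G^t=-3/2$, so we must have $t\ge9-c$ and $G^t<0$. Then $G^\perp=G^0$, and (2) forces $\|\alpha\|,\|\beta\|,|r-1|\le c$. Since $V$ points outward on the boundary, also $|V(x_i)|\le c$ for every $i$.

For small $c$ this is impossible if $k=0$. If $k\ge1$, it places $\xi$ in a lane tube with $\|W\|\le\delta$. Then $\lambda=2$ and $G^t>0$, a contradiction.

Therefore $|G^t|\le c$, and $1<\lambda<2$. The point lies in a tube and $G^\perp=\widehat W$. In a tube, each $x_i$ is interior and $\alpha,\beta,r$ are far from $\pm9$. Stationarity thus gives $\|W\|=O(c)\le\delta$. It follows that $\lambda=e(s)<2$. Within distance $2$ of a loose end at $v$, the strand has content $(0,v,v)$. So $\alpha$ is within $\delta$ of the solution $v$.

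*Proof of (d).* The field vanishes where $W=0$ and $e(s)=3/2$. ∎

The field $G$ is not yet a game. Its blocks need not be gradients, and it uses interval variables, whereas all players must live on $\mathcal M$. We remove both obstacles with auxiliary players. Such a player may have several critical points, so we arrange that all of them report the same value.

**Lemma 5.** *There are $\epsilon_0>0$ and a finite list of smooth functions on $\mathcal M\times\mathcal M$ with the following property. From an instance of $\mathrm{EoL}_k$ one can construct, in polynomial time, a bipartite bounded-degree polymatrix game on $\mathcal M$, with terms from the list, such that:*

1. *every $\epsilon_0$-equilibrium yields a solution in polynomial time;*
2. *if the instance has a solution, the game has an exact pure Nash equilibrium.*

*For $k\ge1$, there is also a black-box reduction from $\mathrm{EoL}_k$ to the oracle version of $\mathrm{Nash}(\mathcal M)$.*

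By item 2, these smooth games are hard for every solution concept that lies between exact Nash equilibrium and $\epsilon_0$-equilibrium.

**Lemma 6.** *Let $k,k'\ge1$. If some prime divides $k$ but not $k'$, there is no black-box reduction from $\mathrm{EoL}_k$ to $\mathrm{EoL}_{k'}$. If $k$ is even, there is none to Leaf.*

We can now state the classification.

**Theorem 1.** *Under Assumption 1, there is a rational $\epsilon_{\mathcal M}>0$ such that the following hold.*

- *If $\chi(\mathcal M)=0$, it is NP-hard to decide whether a game on $\mathcal M$ with polynomial losses has an $\epsilon_{\mathcal M}$-equilibrium.*
- *If $\chi(\mathcal M)\ne0$, then $\mathrm{Nash}(\mathcal M)$ always has a solution and is $\mathrm{PPAD}[1/|\chi(\mathcal M)|]$-complete, even for $\epsilon=\epsilon_{\mathcal M}$.*

*In both cases, hardness holds for bipartite bounded-degree polymatrix games whose terms come from a fixed finite list of polynomials.*

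*Proof.* Choose a positive rational $\epsilon_{\mathcal M}\le\min\{1,\epsilon_0/2\}$. Approximate the functions of Lemma 5 in $C^1$ by rational polynomials, closely enough that each $F_i$ changes by at most $\epsilon_{\mathcal M}$. One choice works for all instances, because the degree of the graph is bounded.

An $\epsilon_{\mathcal M}$-equilibrium of the polynomial game is an $\epsilon_0$-equilibrium of the smooth game. A Nash equilibrium of the smooth game is an $\epsilon_{\mathcal M}$-equilibrium of the polynomial game. For $k\ge1$, Lemmas 3 and 5 now give the claim.

For $k=0$, take a Boolean formula and include an edge $(w,0)\to(w,1)$ for each satisfying assignment $w$. This instance of $\mathrm{EoL}_0$ has a solution exactly when the formula is satisfiable. ∎

**Theorem 2.** *Let $\mathcal M$ and $\mathcal M'$ satisfy Assumption 1 and have nonzero Euler characteristics. For the oracle versions, under deterministic black-box reductions:*

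- *$\mathrm{Nash}(\mathcal M)$ reduces to $\mathrm{Nash}(\mathcal M')$ if and only if every prime dividing $\chi(\mathcal M)$ divides $\chi(\mathcal M')$;*
- *$\mathrm{Nash}(\mathcal M)$ is in PPAD if and only if $\chi(\mathcal M)=\pm1$, is in PPA if and only if $\chi(\mathcal M)$ is odd, and is always in PPADS.*

*All the positive statements also hold for polynomial losses under polynomial-time reductions.*

*Proof.* By Lemmas 3 and 5 and Theorem 1, $\mathrm{Nash}(\mathcal M)$ is equivalent to $\mathrm{EoL}_{|\chi(\mathcal M)|}$ in both models. Apply Lemmas 2 and 6. ∎

**Comparison with the Hairy Ball problem [11].** A single even-dimensional sphere gives two sources, however large its dimension, and its problem stays in PPAD. A game with $N$ players on $S^2$ gives $2^N$ sources. Theorem 2 shows that no black-box argument reduces these to one. Nevertheless, by Lemma 2, a total NP search problem that reduces both to games on $S^2$ and to games on the Grassmannian of planes in $\mathbb R^6$ lies in PPAD.

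## 5 Conclusions

For first-order equilibria of general games on a fixed compact connected manifold, the complexity class is determined by the prime divisors of the Euler characteristic. Curvature affects only constants. In the black-box model, topology creates a gap between Riemannian games and games on cubes or simplices.

Three questions remain open. Are games on $S^2$ already $\mathrm{PPAD}[1/2]$-hard when the pairwise losses are bilinear? What is the classification for zero-sum games on manifolds with boundary? Which structural conditions, necessarily different from global monotonicity, make games on closed manifolds tractable?

## A Limitations of our Work

The existence results and upper bounds concern first-order equilibria, at which a player may be at a saddle point or a maximum of its loss. The manifold is fixed while the number of players grows, and we do not estimate $\epsilon_{\mathcal M}$. The separations are for deterministic black-box reductions; unconditional separations of the classes would imply $\mathrm P\ne\mathrm{NP}$. We prove no new convergence rates for monotone games.

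## B Missing Details of Section 3

**Proof of Lemma 2.**

(1) The number $k^n$ divides $(k')^{kn}$. Take $(k')^{kn}/k^n$ disjoint copies of the instance and list the sources first. Vertex names grow by $O(n)$ bits.

(2) One inclusion follows from (1). For the other we use reversed copies, as in [12]. Suppose a problem reduces to instances of both $\mathrm{EoL}_k$ and $\mathrm{EoL}_{k'}$. By taking copies, assume that they have the same $n$. Compute positive integers $a,a'$ with
$$ak^n-a'(k')^n=\gcd(k,k')^n.$$
Take $a$ copies of the first graph and $a'$ reversed copies of the second. Add an edge from each former source of a reversed copy to a different source of the first family. Degrees remain at most one. Declare the $\gcd(k,k')^n$ unused sources to be the new sources. Every solution is a copy of a solution of one of the two instances.

(3) Either vertex $0$ is a solution, or it has out-degree one and in-degree zero. Every sink is a solution, which gives membership in PPADS. For odd $k$, delete the 2-cycles, forget directions, and join the sources other than $0$ in pairs. Every solution of the resulting Leaf instance solves the original one. ∎

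## C Missing Details of Section 4

**Proof of Lemma 3.** We follow a simplicial homotopy [9] from a standard field to the game.

*The standard field.* Fix a small $\varrho>0$. Let $U$ be a finite union of cubes of a dyadic grid that lies in the domain of $\Pi$ and contains the closed $\varrho$-neighborhood of $\mathcal M$ in its interior. Put
$$g(z)=\kappa V(\Pi z)+z-\Pi z,$$
where $\kappa>0$ satisfies $\kappa|V|\le\varrho/8$. By (1), the zeros of $g$ are the $k$ zeros of $V$. At each of them the Jacobian is $\kappa\,DV$ on the tangent space and the identity on the normal space. So the $k$ determinants are nonzero and have the same sign.

By a $C^1$-small change, make $g$ a rational affine map near each zero. Then interpolate rational approximations of its values on a fine triangulation, keeping the values exact near the zeros. This gives a fixed rational piecewise linear map $g_0:U\to\mathbb R^D$ with $|g_0(z)-(z-\Pi z)|\le\varrho/4$. It has exactly $k$ zeros, and near them it is affine with nonzero determinants of one sign.

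*Labels.* For polynomial losses, let $F_i$ be the ambient gradient. This leaves residuals unchanged, and a bound $L$ with polynomially many bits can be read from the coefficients. Set $d=DN$ and $\mu=8L/\varrho$. Let $h$ be a power of two comparable to a sufficiently small constant times $\epsilon/L$.

Divide $U^N\times[0,1]$ into boxes with $d$ sides of length $h$ and one side of length $1$, and use Freudenthal's triangulation. Label its vertices by
$$\Psi(z,0)=(g_0(z_i))_{i\le N},\qquad\Psi(z,1)=\big(F_i(\Pi z)/\mu+z_i-\Pi z_i\big)_{i\le N},$$
rounding each block of the second label within $h$ to a rational vector. Extend $\Psi$ affinely over simplices. Among the vertices of a simplex that lie in one layer, each block of $\Psi$ varies by $O(h)$.

*The graph.* Call a $d$-simplex a *door* if its image contains $w_\tau=(\tau,\tau^2,\dots,\tau^d)$ for all small $\tau>0$. The image of a door contains $0$. For small $\tau$, the point $w_\tau$ avoids the affine hull of any $d$ labels. Hence $\Psi^{-1}(w_\tau)$ meets each $(d+1)$-simplex either not at all or in a segment joining two doors.

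Direct this segment along the vector of signed maximal minors of $D\Psi$. The component of that vector normal to a facet depends only on the restriction of $\Psi$ to the facet. So a door shared by two simplices is an exit of one and an entrance of the other. We obtain a directed graph on the doors. Neighbors are computed in polynomial time by linear algebra and lexicographic sign tests.

*Boundary doors.* There are three cases.

- On a simplex that contains a point with some $z_i\in\partial U$, the $i$th blocks of all labels are within $\varrho/4+O(h)$ of one vector of norm at least $\varrho$. Such a simplex is not a door.
- At a door in layer $1$, every block of every label is $O(h)$. By (1), each of its vertices projects to an $O(\mu h)$-equilibrium, hence to an $\epsilon$-equilibrium.
- At a door in layer $0$, every $|g_0(z_i)|$ is $O(h)$. The door therefore lies near one of the $k^N$ tuples of zeros, where $\Psi(\cdot,0)$ is an invertible affine map. Each tuple gives exactly one door, and each is computable from the other. The determinants have one sign, so after a global reversal if necessary, all these doors are entrances.

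Name the doors in layer $0$ by $0,\dots,k^N-1$, and let strings that name no door be isolated. The solutions of this $\mathrm{EoL}_k$ instance are the doors in layer $1$. Only evaluations of $F$ were used, so the reduction is also black-box. ∎

**Proof of Lemma 5.** Take $G$ from Lemma 4. Let $\Lambda\ge10$ be an integer bounding $\|G\|$ and all coordinates of points of $X$.

*Step 1: players that report a number.* There are smooth functions $\phi,\theta,\mathrm{val}:\mathcal M\to\mathbb R$ and a constant $C_0$ such that
$$|\mathrm{val}(z)-\tau|\le C_0\operatorname{res}\big(z,\operatorname{grad}(\phi-\tau\theta)(z)\big)\qquad\text{for all }z\in\mathcal M,\ |\tau|\le\Lambda. \tag{3}$$

To see this, take a Morse function $\phi$ whose gradient points strictly outward on $\partial\mathcal M$. Around its critical points choose disjoint interior coordinate balls in which $\phi=\text{const}+\frac12\sum_j\sigma_jw_j^2$, with $\sigma_j=\pm1$. Outside these balls, $\operatorname{res}(z,\operatorname{grad}\phi)=|\operatorname{grad}\phi|\ge c_0>0$.

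Choose smooth functions $\theta_0$ and $\theta_1$ that equal $\sigma_1w_1$ and $w_1$, respectively, on each ball. Set $\theta=\kappa\theta_0$ and $\mathrm{val}=\theta_1/\kappa$, with $\kappa>0$ so small that $\Lambda|\operatorname{grad}\theta|\le c_0/2$. Outside the balls, the residual in (3) is at least $c_0/2$ and the left side is bounded. Inside a ball,
$$\partial_{w_1}(\phi-\tau\theta)=\sigma_1\kappa(\mathrm{val}-\tau).$$
This proves (3).

A *follower with target $\tau$* is a player with loss $\phi(z)-\tau\theta(z)$, where $\tau\in[-\Lambda,\Lambda]$ depends on other players. Its *value* is $\mathrm{val}(z)$. Let $\eta\le1/4$ be a small constant with $1/\eta$ an integer, and let $\epsilon_0=\min\{\eta,\eta/C_0\}$. At an $\epsilon_0$-equilibrium, every follower's value is within $\eta$ of its target. At an exact best response, the two are equal.

*Step 2: gates.* We implement the gates of [8]. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. A follower's *signal* is $\zeta(\mathrm{val}(z))$, and it is *pure* if it is $0$ or $1$. At an $\epsilon_0$-equilibrium, a target at most $0$ gives signal $0$, and a target at least $1$ gives signal $1$.

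For input signals $a,a'$, the targets $a$, $1-a$, $a+a'-1$ and $a+a'$ implement COPY, NOT, AND and OR. One input equal to $0$ forces AND to output $0$, and one input equal to $1$ forces OR to output $1$. By induction over its gates, a monotone circuit outputs the correct bit whenever its pure inputs determine that bit.

Two followers with targets $2a$ and $2a-1$ *purify* $a$. At least one of their signals is pure, and both equal $a$ if $a$ is pure. A binary tree of such pairs makes any number of copies of a signal, of which at most one is impure.

*Step 3: the game.* We encode numbers in unary, using the levels $q\in\eta\mathbb Z\cap(-\Lambda,\Lambda]$. A grid number $g$ has bits $\mathbf 1[q\le g]$. Any family of signals $(a_q)$ decodes to $-\Lambda+\eta\sum_qa_q$. The game has the following parts.

1. There are $n$ *leaders*, with strategies $x_1,\dots,x_n$. There is also one follower, called a *register*, for each interval coordinate of $X$.

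2. Let $\omega$ be an ambient coordinate of a leader or the value of a register. For each level $q$, a *sensor* is a follower with target $\zeta(1+(\omega-q)/\eta)$. Its signal is $1$ if $q\le\omega$ and $0$ if $q\ge\omega+\eta$. If there are $Q$ sensors in total, purify each into $2Q+1$ copies.

3. Feed each of the $2Q+1$ sets of copies to its own copy of the following Boolean circuit. The circuit decodes its input to $\hat\xi$ and uses Lemma 4(b) to compute a grid vector $\widetilde G$ with entries in $[-\Lambda,\Lambda]$. It replaces by zero the entries of size at most $C_1\eta$, where $C_1$ is a large constant independent of $\eta$. It outputs, in unary, $H_i=\widetilde G_i$ for each leader and $H_j=[\hat\xi_j-\widetilde G_j]$ for each register. On inputs far from $X$, the choice of $\widetilde G$ is arbitrary.

4. Take the majority of the $2Q+1$ versions of each output bit with a polynomial-size monotone circuit. Decode the results to a vector $\bar H$. Register $j$ has target $\bar H_j$, and leader $i$ has loss $\langle x_i,\bar H_i\rangle$.

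Each target, and each coordinate of $\bar H$, is a sum of boundedly many functions of single players, taken from a fixed finite list. So the game is polymatrix with terms from a fixed list. Trees of COPY gates bound the fan-out inside the circuits, and hence the degree.

To make the graph bipartite, insert one COPY after each gate and each purifying follower, and let all its readers read that COPY. The inserted players and the sensors form one side.

*Step 4: equilibria yield solutions.* Consider an $\epsilon_0$-equilibrium. At least $Q+1$ copies of the circuit have only pure inputs; call them clean. If all clean copies agree on an output bit, the majority returns that bit. Hence each coordinate of $\bar H$ lies between the smallest and largest values output by clean copies. In particular, $\bar H_j\in I$ for every register.

Let $\xi\in X$ consist of the leaders' strategies and the registers' targets. Each clean copy reads a point $\hat\xi$ within $2\eta$ of $\xi$. Therefore
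$$\bar H_i=G_i(\xi)+O(\eta),\qquad\xi_j=\bar H_j=[\xi_j-G_j(\xi)]+O(\eta).$$
The equilibrium condition of leader $i$ is $\operatorname{res}(x_i,\bar H_i)\le\epsilon_0$. So $\xi$ is $O(\eta)$-stationary. For small $\eta$, Lemma 4(c) applies, and rounding the values of the registers for $\alpha$ gives a solution.

*Step 5: an exact Nash equilibrium.* Suppose a solution exists. Take a zero of $G$ and round its interval coordinates to the grid. The resulting point $\xi^\circ$ has $\|G(\xi^\circ)\|=O(\eta)$.

Let the leaders play the manifold components of $\xi^\circ$, and let register $j$ play a global minimizer of $\phi-\xi_j^\circ\theta$. The other followers form an acyclic network, so we can assign them global best responses in order.

Each clean copy now reads the leaders' coordinates within $\eta$ and the registers' values exactly. For large $C_1$, it obtains $\widetilde G=0$. Hence $\bar H_i=0$ and $\bar H_j=\xi_j^\circ$. The leaders are indifferent among all strategies, and the registers are playing best responses. The profile is a Nash equilibrium.

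*Step 6: oracle inputs.* If $S$ and $P$ are oracles, the circuit contains oracle gates $O:\{0,1\}^b\to\{0,1\}$. Put $\zeta_1(a)=\zeta(2a-1)$ and $\zeta_0(a)=\zeta(1-2a)$. Implement such a gate by a follower with target
$$\sum_{v\in\{0,1\}^b}O(v)\prod_{j=1}^b\zeta_{v_j}(a_j).$$
The supports of $\zeta_0$ and $\zeta_1$ are disjoint. So this target is smooth, $O(b)$-Lipschitz, correct on pure inputs, and computable with one query. Steps 4 and 5 are unchanged, and each evaluation of $F$ takes polynomially many queries. ∎

**Proof of Lemma 6.** Let $p$ be a prime dividing $k$. The first part of the proof is the doubling construction of Beame and Riis [3], which we give in the form needed here.

*Designs.* Given a bipartite graph with sides $A$ and $B$, consider $\mathbb F_p$-valued functions of its partial matchings $\sigma$. For an edge set $\pi$ and a vertex $v$, put
$$x_\pi(\sigma)=\mathbf 1[\pi\subseteq\sigma],\qquad e_v(\sigma)=\mathbf 1[\sigma\text{ does not cover }v].$$
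A function has degree at most $j$ if it is a linear combination of functions $x_\pi$ with $|\pi|\le j$. Degrees are subadditive under products, and $e_v$ has degree at most one. A *$d$-design* is a linear functional $\mathcal D$ with $\mathcal D(1)=1$ and $\mathcal D(e_vf)=0$ for all $v$ and all $f$ of degree less than $d$.

We claim that for each $n\ge1$ some graph with $(k+2)^n$ vertices and $|A|-|B|=k^n$ has a $2^{n-1}$-design.

For $n=1$, take the star with $k+1$ leaves in $A$. Let $\mathcal D(f)$ be the sum of $f$ over the $k+1$ one-edge matchings. Then $\mathcal D(1)=k+1=1$. Also $\mathcal D(e_v)$ is $0$ at the center and $k=0$ at a leaf.

Now suppose a graph has a $d$-design $\mathcal D$. Replace each vertex $v$ by a star with leaves $v_0,\dots,v_k$ on the side of $v$ and center $v^*$ on the other side. Replace each edge $vw$ by the edges $v_iw_i$, $0\le i\le k$. This multiplies the number of vertices by $k+2$ and the difference of the sides by $k$.

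The *blocks* of an old matching $\sigma$ are its edges and its uncovered vertices. Let $j$ assign an index in $\{0,\dots,k\}$ to each block, and write $j(v)$ for the index of the block containing $v$. Define a new matching $\sigma^j$. It contains $v^*v_{j(v)}$ for every $v$, and $v_iw_i$ for every $vw\in\sigma$ and $i\ne j(v)$. Put
$$\Phi f(\sigma)=\sum_jf(\sigma^j).$$
Since $k+1=1$ in $\mathbb F_p$, we have $\Phi1=1$.

We show that $\Phi x_\pi$ has degree at most $|\pi|/2$. We may assume that $\pi$ is a matching. Let $\rho$ be the set of old edges that lie under non-star edges of $\pi$. Let $T$ be the set of old vertices $v$, not covered by $\rho$, for which $\pi$ contains a star edge $v^*v_{i(v)}$.

The value $\Phi x_\pi(\sigma)$ is zero unless $\rho\subseteq\sigma$. In that case it is the product, over the blocks, of the number of indices compatible with $\pi$. The blocks in $\rho$ contribute a constant $a$. Every other block contributes $1$ or $k+1=1$, except that an edge $vw$ with $v,w\in T$ and $i(v)\ne i(w)$ contributes $0$. Hence
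$$\Phi x_\pi=a\,x_\rho\prod_{\substack{vw\text{ an edge within }T\\ i(v)\ne i(w)}}(1-x_{\{vw\}}).$$
When the product is expanded, only matchings within $T$ survive. So the degree is at most $|\rho|+|T|/2$. If a block in $\rho$ carries just one edge of $\pi$, counting star edges, it has $k$ compatible indices and $a=0$. Otherwise $|\pi|\ge2|\rho|+|T|$. The degree bound follows in both cases.

Centers are always covered, so $\Phi(e_{v^*}x_\pi)=0$. A leaf $v_i$ is uncovered in $\sigma^j$ exactly when $v$ is uncovered in $\sigma$ and $j(v)\ne i$. Summing over $j(v)$ separately gives
$$\Phi(e_{v_i}x_\pi)=a'\,e_v\,\Phi x_{\pi'},$$
where $a'$ is a constant and $\pi'$ is $\pi$ without its star edge at $v$, if it has one. If $|\pi|<2d$, then $\mathcal D$ annihilates this function. So $\mathcal D\circ\Phi$ is a $2d$-design, and the claim follows.

*From designs to separations.* Take the $n$th graph. Identify $B$ with a subset of $A$, and call the other $k^n$ elements of $A$ sources. A matching $\sigma$ defines an instance of $\mathrm{EoL}_k$ with $b=O(n)$: each covered element of $A$ points to its partner, loops are dropped, and unused names are isolated. Every solution is a vertex that $\sigma$ leaves uncovered on one of the two sides. A query to the instance is answered by asking for the partner of one vertex. The indicator of each possible answer is some $x_{\{vw\}}$ or $e_v$.

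Suppose there is a black-box reduction to $\mathrm{EoL}_{k'}$, where $p\nmid k'$. For each vertex $w$ of the new instance, define a function of $\sigma$ by
$$\Delta_w=\operatorname{outdeg}w-\operatorname{indeg}w-\mathbf 1[w\text{ is a source}]\pmod p.$$
For a reduction to Leaf, take $p=2$ and $\Delta_w=\deg w-\mathbf 1[w=0]$. In either case, $\sum_w\Delta_w$ is a nonzero constant, and $w$ is a solution whenever $\Delta_w\ne0$.

For each $w$, form a decision tree that first computes $\Delta_w$. If the value is nonzero, the tree decodes $w$ to a solution of the original instance and asks for that vertex's partners on both sides. The depth $q$ of these trees is polynomial in $n$.

Every reachable leaf with $\Delta_w\ne0$ has seen an uncovered vertex. Its indicator therefore has the form $e_vf$ with $\deg f<q$. For large $n$ we have $q\le2^{n-1}$, so the design gives $\mathcal D(\Delta_w)=0$ for every $w$. Summing over $w$ contradicts $\mathcal D(1)=1$. ∎
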